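# A LIMITING SHIFT AND A ONE-THIRD LAW FOR INERTIA CONTROLLING CONJUGATE GRADIENTS ON A SMOOTH SPECTRAL BAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertia controlling modified conjugate-gradient method (ICMCG) of Zhou, Griffin and Akrotirianakis adds rank-one corrections to an indefinite Hessian, with the aim of imitating a trust-region method. We ask whether these corrections really form a trust-region shift, and how much of the trust-region decrease the resulting direction obtains. For every symmetric matrix we prove a sharp, dimension-free linear rate of convergence in exact arithmetic. We then study minimal corrections in the large-scale limit, when the spectrum fills one interval $[\ell,L]$. If the Lanczos coefficients converge and $\ell<0$, the corrections converge to the larger root of $(\ell+\mu)(L+\mu)=\sigma^2$, where $\sigma$ is the curvature threshold. If the deviations of the coefficients from their limits are summable, the search direction asymptotically has curvature at most $\ell/3$ as the threshold and the residual tolerance tend to zero. When $\ell$ is also the least eigenvalue and the gradient tends to zero, this gives one third of the optimal trust-region decrease. The constant is attained for the centered semicircle law, where truncated CG obtains a vanishing fraction.

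**Key words.** nonconvex optimization, modified conjugate gradients, trust-region methods, negative curvature, Jacobi matrices

**AMS subject classifications.** 90C06, 90C26, 65K05, 65F10, 47B36

## 1. Introduction.

This paper concerns the computation of a search direction from the quadratic model

$$m(s)=g^Ts+\tfrac12 s^THs, \tag{1.1}$$

where $g\neq0$ is a gradient and $H$ is a Hessian that may be indefinite. A trust-region method minimizes $m$ over a ball, which amounts to replacing $H$ by $H+\mu I\succeq0$ for some $\mu\ge0$ [5]. A modified conjugate-gradient (CG) method replaces $H$ by $H+E$, with

$$E=\sum_i\mu_i\,q_iq_i^T. \tag{1.2}$$

Here the $q_i$ are the Lanczos vectors, and the $\mu_i\ge0$ are chosen as the iteration proceeds. Methods of this kind go back to O'Leary [14], Nash [13] and Arioli et al. [3].

Zhou, Griffin and Akrotirianakis [19] choose $\mu_i$ so that each conjugate direction has modified curvature at least $\sigma=\lambda\|g\|$. The curvature test comes from [3], and the parameter $\lambda$ is updated like the reciprocal of a trust-region radius. They prove that the step has length at most $n/\lambda$ in dimension $n$, and establish convergence theorems parallel to those for trust-region methods. On this basis they describe ICMCG as mimicking the trust-region modification.

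We take that description literally. *Does $E$ resemble a multiple of the identity, and is the resulting direction comparable to the trust-region solution?* Neither property is built into the method. It estimates no eigenvalue, and its successive corrections can differ by many orders of magnitude.

Earlier analyses of modified CG give finite termination, descent properties and upper bounds on $\|E\|$. The most recent that we know of, by Ansari-Önnestam, Forsgren and Gill [2], extends Nash's bound on $\|E\|$ to variable curvature targets. We know of no earlier dimension-free rate for ICMCG, and no description of the limit of its corrections.

Concerning the quality of the direction, Yuan [18] proved that truncated CG [17] obtains half of the optimal trust-region decrease when $H\succ0$. No such fraction holds for truncated CG on indefinite matrices. The Lanczos trust-region method [9] has guarantees in that case [4], but it solves a constrained problem and stores or regenerates the Lanczos basis. Capped CG [15] works with a prescribed shift and stops when it detects sufficient negative curvature.

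We prove three results.

1. For every $H$ with spectrum in $[\ell,L]$, the residuals of ICMCG converge linearly with factor $e^{-\theta}$, where $\sinh\theta=2\sigma/(L-\ell)$. This factor is sharp. A run can attain it asymptotically only if most of its corrections are close to one explicit number $\mu$ (Theorem 3.2).
2. If the Lanczos coefficients converge, the minimal corrections converge to $\max\{\mu,0\}$. In the indefinite case, the limiting curvature of $H$ along the conjugate directions is within $\sigma$ of the lower spectral edge $\ell$ (Theorem 3.4).
3. If the coefficients converge summably and $\ell<0$, then, as the threshold and tolerance tend to zero, the search direction captures at least one third of $\ell$ (Theorem 3.6). This yields a sharp asymptotic counterpart of Yuan's theorem for a class of large indefinite Hessians (Corollary 3.7).

Some assumption on $(H,g)$ is needed for the third result, since $g$ might be orthogonal to all eigenvectors with negative eigenvalue. Limiting spectral measures have been used in a similar way for convex quadratic problems [6, 16]. The difference here is that the recurrence is nonlinear, because it switches between corrected and uncorrected steps.

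Section 1.1 fixes notation, and Section 1.2 explains the value of the shift. Section 2 states the algorithm and reduces it to a scalar recurrence. Section 3 proves the main results, and Section 4 shows that they are sharp. Conclusions follow in Section 5. The appendix proves an integral inequality used in Section 3.

### 1.1. Notation.

Arithmetic is exact throughout. To describe the large-scale limit, we allow $H$ to be a bounded self-adjoint operator on a real Hilbert space. The Lanczos vectors are defined by $q_0=g/\|g\|$ and

$$Hq_i=-b_iq_{i-1}+a_iq_i-b_{i+1}q_{i+1},$$

with $b_0=0$ and with the later $b_i$ positive until the process terminates. We use two assumptions.

**(A1)** The process does not terminate, $a_i\to a$, and $b_i\to b>0$.

**(A2)** In addition, $\sum_i(|a_i-a|+|b_i-b|)<\infty$.

Under either one we put $\ell=a-2b$ and $L=a+2b$. Both are properties of the spectral measure of $H$ at $q_0$.

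By the Denisov–Rakhmanov theorem [7], (A1) holds if this measure has essential support $[\ell,L]$ and its absolutely continuous part has positive density almost everywhere on $[\ell,L]$. By [12, Theorem 1.10], (A2) holds, with deviations $O(i^{-2})$, if the measure is

$$(L-t)^\alpha(t-\ell)^\beta h(t)\,dt\quad\text{on }[\ell,L],$$

where $\alpha,\beta>-1$ and $h$ is positive and real analytic on $[\ell,L]$. This includes the uniform and semicircle laws and the atomless Marchenko–Pastur laws, translated by any amount.

Given $\ell<L$ and $\sigma>0$, define $W$, $\theta$ and $\mu$ by

$$W=L-\ell,\qquad \sinh\theta=\frac{2\sigma}{W},\qquad \mu=\sqrt{\sigma^2+\frac{W^2}{4}}-\frac{\ell+L}{2}. \tag{1.3}$$

Thus $\mu$ is the larger root of $(\ell+\mu)(L+\mu)=\sigma^2$, and $0<\ell+\mu<\sigma^2/W$.

We regard $\sigma$ as an independent input. Scaling $g$, or scaling $H$ and $\sigma$ together, only rescales the iteration. Unless stated otherwise, the lemmas, proofs and examples therefore use the normalization

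$$\|g\|=1,\qquad [\ell,L]=[a-2,a+2],\qquad \sigma=2\sinh\theta,\qquad a+\mu=2\cosh\theta.$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.2. Motivating the limiting shift.

The following informal calculation predicts (1.3). Let $a_i=a$ and $b_i=1$, and imagine that all corrections equal some $\mu>-\ell$. The method is then ordinary CG applied to $H+\mu I$.

Write $a+\mu=2\cosh\theta$. For large $i$, the conjugate direction is nearly parallel to $\sum_{j\le i}e^{j\theta}q_j$. Its Rayleigh quotient tends to

$$2\cosh\theta-2e^{-\theta}=2\sinh\theta=\sqrt{(\ell+\mu)(L+\mu)}.$$

A minimal correction makes this quotient equal to $\sigma$, which gives (1.3). Section 3 proves that the iteration finds this state by itself. It also analyzes the transient, which lasts on the order of $W/\sigma$ iterations and determines the search direction.

## 2. Algorithm.

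Algorithm 1 is the inner iteration of [19], with the smallest admissible correction at each step.

**Algorithm 1** (ICMCG with minimal corrections)

**Require:** $H$, $g$, a threshold $\sigma>0$ and a tolerance $\eta\in[0,1)$.

1. Set $\hat H=H$, $s_0=0$, $r_0=g$, $p_0=-g$ and $i=0$.
2. If $\|r_i\|\le\eta\|g\|$, return $s_i$.
3. Set $\delta_i=\max\{0,\ \sigma\|p_i\|^2-p_i^T\hat Hp_i\}/\|r_i\|^4$, and add $\delta_ir_ir_i^T$ to $\hat H$.
4. Set $\alpha_i=\|r_i\|^2/p_i^T\hat Hp_i$, $\;s_{i+1}=s_i+\alpha_ip_i$ and $r_{i+1}=r_i+\alpha_i\hat Hp_i$.
5. Set $p_{i+1}=-r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)\,p_i$, increase $i$ by one, and go to Step 2.

We have corrected evident misprints in the pseudocode of [19]: the sign of $r_0$, the residual update, and the power of $\|r_i\|$ in Step 3. The power used here agrees with the appendix of [19]. That paper also permits larger values of $\delta_i$, which Theorem 3.2 covers.

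For indices with $r_i\ne0$, put

$$\mu_i=\delta_i\|r_i\|^2,\quad P_i=\frac1{\|r_i\|},\quad S_i=\sum_{j\le i}P_j^2,\quad \kappa_i=\frac{p_i^T\hat Hp_i}{\|p_i\|^2},\quad z_i=(\kappa_i-\sigma)S_i,$$

where $\hat H$ is taken after Step 3. Let $P_{-1}=0$ and $w_i=\sum_{j\le i}P_jq_j$. The next lemma expresses standard CG relations [10, 3] in these variables.

**Lemma 2.1.** *We have $r_i=q_i/P_i$ and $p_i=-w_i/P_i^2$, so the modification has the form (1.2). If $r_{i+1}\neq0$, then*

$$b_{i+1}P_{i+1}+b_iP_{i-1}=(a_i+\mu_i)P_i, \tag{2.1}$$

$$b_{i+1}P_iP_{i+1}=\kappa_iS_i=\sigma S_i+z_i. \tag{2.2}$$

*Moreover,*

$$\mu_i\ge0,\qquad z_i\ge0,\qquad \mu_iz_i=0. \tag{2.3}$$

*For a given $k$, put $u_i=\sum_{j=i}^{k-1}1/(\kappa_jS_j)$. Then*

$$s_k=-\sum_{i<k}\frac{w_i}{\kappa_iS_i}=-\sum_{i<k}u_iP_iq_i,\qquad s_k^THs_k=u_0-\sum_{i<k}\mu_iP_i^2u_i^2. \tag{2.4}$$

*All statements except $\mu_iz_i=0$ remain true if larger $\delta_i$ are used.*

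*Proof.* Suppose that the formulas for $r_j$ and $p_j$ hold for $j\le i$, and that (2.1) holds for smaller indices. Put $X=(a_i+\mu_i)P_i-b_iP_{i-1}$. Then

$$\hat Hw_i=Xq_i-b_{i+1}P_iq_{i+1}. \tag{2.5}$$

Hence $\kappa_iS_i=XP_i$. Since $r_i^Tp_i=-\|r_i\|^2$, Step 3 gives (2.3), and in particular $X>0$.

Step 4 now gives $\alpha_i=P_i/X$ and $r_{i+1}=(b_{i+1}/X)q_{i+1}$. This proves (2.1) and (2.2). Step 5 gives $p_{i+1}=-w_{i+1}/P_{i+1}^2$, completing the induction.

The formula for $s_k$ follows from $\alpha_ip_i=-w_i/(\kappa_iS_i)$. Later corrections annihilate $w_i$, so (2.5) shows that the $w_i$ are $\hat H$-conjugate. Thus $s_k^T\hat Hs_k=u_0$, and subtracting $s_k^TEs_k$ proves (2.4). □

If all $b_i\le\bar b$, then (2.2) gives $P_{i+1}^2+P_{i+2}^2\ge2\sigma S_i/\bar b$. Therefore

$$S_{i+2}\ge(1+2\sigma/\bar b)\,S_i. \tag{2.6}$$

## 3. Convergence results.

We begin with results for arbitrary matrices. The first lemma is a standard consequence of the canonical-moment parametrization of Jacobi matrices [8]. We include a proof for completeness.

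**Lemma 3.1.** *Suppose that the spectrum of $H$ lies in $[a-2,a+2]$ and $b_1,\dots,b_k>0$. Then these coefficients are at most $2$, and*

$$\sum_{i<k}(a_i-a)^2\le16\log\frac{2}{b_1\cdots b_k}.$$

*Proof.* Take $a=0$, and let $T$ be the Lanczos matrix of order $k+1$. By strict interlacing, the pivots $x_i^\pm=2\pm a_i-b_i^2/x_{i-1}^\pm$ of $2I\pm T$ are positive for $i<k$ and nonnegative for $i=k$.

Write $x_i^\pm=2h_i(1\pm t_i)$, so that $h_0=1$ and $a_0=2t_0$. Adding and subtracting the recurrences gives

$$b_i^2=4(1-h_i)h_{i-1}(1-t_{i-1}^2),\qquad a_i=2h_it_i-2(1-h_i)t_{i-1}.$$

Hence $0\le h_i\le1$, $b_i\le2$, and $\sum_{i<k}a_i^2\le8\sum_{i<k}t_i^2$. Since $4h_i(1-h_i)\le1$, we also have $(b_1\cdots b_k)^2\le4\exp(-\sum_{i<k}t_i^2)$. These estimates prove the lemma. □

The next theorem gives a rate that depends on the width of the spectrum, but not on its location or on the dimension. Its remainder term is in the spirit of the sum rules of Killip and Simon [11]: any departure from the shift $\mu$ improves the bound.

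**THEOREM 3.2.** *Let the spectrum of $H$ lie in $[\ell,L]$, and define $W,\theta,\mu$ by (1.3). Run Algorithm 1, allowing any finite $\delta_i$ at least as large as in Step 3. Then, for $k\ge1$,*

$$\frac{\|r_k\|}{\|g\|}\le\frac{W}{2\sigma}\exp\Big(-(k-1)\theta-c\sum_{i=1}^{k-1}\min\Big\{1,\frac{(\mu_i-\mu)^2}{W^2}\Big\}\Big), \tag{3.1}$$

*where $c>0$ depends only on $\sigma/W$. Furthermore,*

$$\|s_k\|\le\Big(3+\frac W\sigma\Big)\frac{\|g\|}{\sigma}. \tag{3.2}$$

*Proof.* For (3.1), assume $r_k\neq0$. Put $\theta_i=\frac12\log(S_i/S_{i-1})$, so that $P_i^2=2\sinh\theta_i\sqrt{S_iS_{i-1}}$. Multiplying (2.2) over $0\le i<k$ gives

$$b_1\cdots b_k\,\frac{P_k}{\sqrt{S_{k-1}}}\prod_{i=1}^{k-1}2\sinh\theta_i=\prod_{i=0}^{k-1}\kappa_i. \tag{3.3}$$

Define

$$A=\log\frac{2P_k}{\sigma\sqrt{S_{k-1}}},\qquad B=\sum_{i=1}^{k-1}(\theta_i-\theta),\qquad \psi(t)=(t-\theta)\coth\theta-\log\frac{\sinh t}{\sinh\theta}.$$

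We have $\psi''>0$ and $\psi(\theta)=\psi'(\theta)=0$. Taking logarithms in (3.3) yields

$$A+B\coth\theta=\Gamma:=\log\frac2{b_1\cdots b_k}+\sum_{i=0}^{k-1}\log\frac{\kappa_i}{\sigma}+\sum_{i=1}^{k-1}\psi(\theta_i).$$

Every term of $\Gamma$ is nonnegative. Also $A\ge0$, by (2.2), $b_k\le2$ and $P_{k-1}\le\sqrt{S_{k-1}}$. Consequently,

$$\log(2P_k/\sigma)-(k-1)\theta=A+B\ge\Gamma\tanh\theta. \tag{3.4}$$

It remains to bound $\Gamma$ from below. For $1\le i<k$, (2.1) and (2.2) give

$$a_i+\mu_i=\frac{\kappa_ie^{\theta_i}+\kappa_{i-1}e^{-\theta_i}}{2\sinh\theta_i}.$$

The right side is a smooth function of $(\kappa_i,\kappa_{i-1},\theta_i)$, with value $a+\mu$ at $(\sigma,\sigma,\theta)$. Consider

$$G_i=\log(\kappa_i/\sigma)+\log(\kappa_{i-1}/\sigma)+\psi(\theta_i)$$

on the region $\kappa_i,\kappa_{i-1}\ge\sigma$. Near $(\sigma,\sigma,\theta)$, it dominates a multiple of the squared distance from that point. Elsewhere it is bounded away from zero. Hence

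$$\min\{1,(\mu_i-\mu)^2\}\le CG_i+2(a_i-a)^2.$$

By Lemma 3.1, the right sides sum to at most $C\Gamma$. Together with (3.4), this proves (3.1).

Finally, (2.4) and (2.6) with $\bar b=2$ give

$$\sigma\|s_k\|\le\sum_{i<k}S_i^{-1/2}\le\frac{2}{1-(1+\sigma)^{-1/2}}\le3+\frac4\sigma .$$

This is (3.2). □

With $\sigma=\lambda\|g\|$, (3.2) replaces the factor $n$ in the step bound of [19] by $3+W/\sigma$.

To prove that the corrections converge, we use a Lyapunov function that treats corrected and uncorrected steps together. From now on the corrections are minimal. Put

$$v_i=b_{i+1}P_{i+1}-e^\theta P_i,\qquad V_i=v_i^2+\mu z_i,$$

$$M_i=P_i^2+P_{i+1}^2,\qquad \epsilon_i=|a_i-a|+|b_i-1|.$$

**Lemma 3.3.** *Suppose that (A1) holds and $\mu>0$. Then*

$$cM_i\le V_i+\mu\sigma S_i\le CM_i, \tag{3.5}$$

*and, for $i\ge1$,*

$$\big|V_i-V_{i-1}+(1-e^{-2\theta})v_{i-1}^2+\mu_iz_{i-1}\big|\le C\epsilon_iM_{i-1}. \tag{3.6}$$

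*If $\ell<0$, the constants can be chosen independently of $\sigma\in(0,1]$.*

*Proof.* Let $X=b_{i+1}P_{i+1}$ and $Y=b_iP_{i-1}$. By (2.2),

$$V_i+\mu\sigma S_i=(X-e^\theta P_i)^2+\mu XP_i.$$

This form is positive on the nonnegative quadrant, except at the origin. The $b_i$ with $i\ge1$ are bounded above and away from zero, so (3.5) follows.

Equation (2.2) also gives

$$z_i-z_{i-1}=P_i(X-Y-\sigma P_i). \tag{3.7}$$

Factoring a difference of squares and using (2.1), we obtain

$$v_i^2-(Y-e^{-\theta}P_i)^2=(a_i-a+\mu_i-\mu)(z_i-z_{i-1}).$$

Since $\mu_iz_i=0$, this becomes

$$V_i+\mu_iz_{i-1}=(Y-e^{-\theta}P_i)^2+\mu z_{i-1}+(a_i-a)(z_i-z_{i-1}).$$

Here

$$Y-e^{-\theta}P_i=-e^{-\theta}v_{i-1}+(b_i-1)(P_{i-1}+e^{-\theta}P_i).$$

Moreover, $z_{i-1}\le b_iP_{i-1}P_i$. We also have $z_i\le|a_i|P_i^2$, because $z_i>0$ forces $\mu_i=0$ and hence $X\le a_iP_i$. These estimates prove (3.6).

If $\ell<0$ and $\sigma\le1$, then $\mu$ is bounded and exceeds $-\ell$, so all the constants are uniform. □

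**THEOREM 3.4.** *Suppose that (A1) holds, and run Algorithm 1 with fixed $\sigma>0$ and $\eta=0$. Then*

$$\lim_{i\to\infty}\mu_i=\max\{\mu,0\}.$$

*If $\mu>0$, and in particular if $\ell\le0$, then also*

$$\lim_{i\to\infty}\frac{\|r_{i+1}\|}{\|r_i\|}=e^{-\theta},\qquad \lim_{i\to\infty}\frac{p_i^THp_i}{\|p_i\|^2}=\sigma-\mu\in(\ell,\ell+\sigma).$$

*Proof.* Let $d_i=b_{i+1}P_{i+1}/P_i=\kappa_iS_i/P_i^2$. Then $d_i\ge\sigma$, and

$$\mu_i=d_i+b_i^2/d_{i-1}-a_i. \tag{3.8}$$

If $\mu_i>0$, then $z_i=0$, and (3.7) gives $d_i\le\sigma+b_i^2/d_{i-1}$. Thus

$$a_i-\frac{b_i^2}{d_{i-1}}\le d_i\le\max\Big\{a_i-\frac{b_i^2}{d_{i-1}},\ \sigma+\frac{b_i^2}{d_{i-1}}\Big\}. \tag{3.9}$$

In particular, $d_i$ is bounded. Hence $P_i^2\ge\rho S_i$ and $S_{i-1}\le(1-\rho)S_i$ for some $\rho\in(0,1)$.

First suppose that $\mu>0$. Lemma 3.3 gives

$$\frac{V_i}{S_i}\le(1-\rho)(1+C\epsilon_i)\frac{V_{i-1}}{S_{i-1}}+C\epsilon_i,$$

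so $V_i/S_i\to0$. Since $(d_i-e^\theta)^2\le V_i/(\rho S_i)$, we have $d_i\to e^\theta$. This proves the residual limit, and (3.8) gives $\mu_i\to\mu$.

For large $i$ we therefore have $\kappa_i=\sigma$. Since $S_i\to\infty$,

$$\frac{p_i^THp_i}{\|p_i\|^2}=\kappa_i-\frac1{S_i}\sum_{j\le i}\mu_jP_j^2\longrightarrow\sigma-\mu.$$

The stated interval follows from $0<\ell+\mu<\sigma$.

Now suppose that $\mu\le0$. Let $d\ge e^\theta$ be the larger root of $d+1/d=a$. Since $P_i$ grows geometrically, $d_i\ge1$ infinitely often. The increasing function $a-1/t$ exceeds $t$ by a fixed margin on each compact subset of $[1,d)$. The left inequality in (3.9) therefore gives $\liminf d_i\ge d$.

Because $\sigma+1/d\le d$, the right inequality shows that $\bar d=\limsup d_i$ satisfies $\bar d\le\max\{a-1/\bar d,\ d\}$. As $a-1/t<t$ for $t>d$, this forces $\bar d=d$. By (3.8), $\mu_i\to0$. □

Thus, on the closure of the Krylov space, $E$ is a multiple of the identity plus a compact operator. The limiting shift $\mu_+=\max\{\mu,0\}$ satisfies conditions of trust-region type:

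$$\mu_+\ge0,\qquad \ell+\mu_+>0,\qquad \mu_+\big[(\ell+\mu_+)(L+\mu_+)-\sigma^2\big]=0.$$

The compact part cannot be ignored when assessing $s_k$, because much of the step is accumulated before the corrections settle. The next lemma describes that period on the time scale $x=\sigma i$. For $\sigma\le1$, let

$$N=\lfloor1/\sigma\rfloor,\qquad Z=\sigma S_N.$$

For $a<2$, define $x_0\ge0$ by $\tanh(x_0/2)=\max\{a,0\}/2$.

**Lemma 3.5.** *Suppose that (A2) holds and $\ell<0$. Uniformly in $\sigma\in(0,1]$ and $i\ge0$,*

$$P_i^2\le Ce^{C\sigma i},\qquad S_i/S_N\ge c\,\sigma(i+1)e^{c\sigma i}. \tag{3.10}$$

*Every sequence $\sigma\to0$ has a subsequence and a positive, locally Lipschitz function $S$ on $(0,\infty)$ with the following properties. With $i=\lfloor x/\sigma\rfloor$, we have $\kappa_iS_i/Z\to S(x)$ almost everywhere, and $P_i^2/Z\to S'(x)$ weakly on compact intervals. Both sequences are locally bounded, and*

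$$1\le S'(x)/S(x)\le\coth(x+x_0)\quad\text{almost everywhere}. \tag{3.11}$$

*Proof.* We proceed in four steps.

*Step 1: uniform bounds.* By Lemma 3.3, the quantity $U_i=V_i+\mu\sigma S_i$ satisfies $U_i\le(1+C\epsilon_i+C\sigma)U_{i-1}$. Assumption (A2) and (3.5) give

$$M_i\le Ce^{C\sigma(i-j)}M_j\qquad(j\le i). \tag{3.12}$$

Since $b_1P_1=\max\{a_0,\sigma\}$, we have $M_0\le C$. This proves the first bound in (3.10).

Summing (3.12) over $j<i$ gives, for each fixed $R$,

$$M_i\le C_R\,S_i/(i+1)\qquad(0\le i\le R/\sigma). \tag{3.13}$$

For $i\le N$ it follows that

$$S_N\le S_i+CNM_i\le\frac{CS_i}{\sigma(i+1)}.$$

Using (2.6) for $i>N$ proves the second bound in (3.10).

*Step 2: compactness.* Let $x$ range over a compact subinterval of $(0,\infty)$. By (3.12) and (3.13), $S_i\le CS_N$ and $M_i\le CZ$. By (2.2) and (3.10), $P_iP_{i+1}\ge cZ$. Thus $P_i^2/Z$ is bounded above and away from zero, and $\mu_i$, $\kappa_iS_i/Z$ and $V_i/Z$ are bounded.

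By (3.6) and (A2), $V_i/Z$ is nonincreasing on this interval up to a total error that tends to zero. Helly's selection theorem and a diagonal argument give a subsequence on which

$$\sigma S_i/Z\to S(x),\qquad V_i/Z\to V(x)\qquad(x>0).$$

Here $S$ is positive, locally Lipschitz and strictly increasing, while $V$ is nonnegative and nonincreasing. Since $S_i-S_{i-1}=P_i^2$, we also obtain the weak convergence of $P_i^2/Z$ to $S'$.

*Step 3: the slack $z_i/Z$ vanishes.* Fix a continuity point $x$ of $V$. Let $(\bar P_j,\bar\mu_j)_{j\in\mathbb Z}$ be any coordinatewise limit point of $(P_{i+j}/\sqrt Z,\ \mu_{i+j})$. Put $\bar z_j=\bar P_j\bar P_{j+1}-S(x)\ge0$.

Near-monotonicity and continuity imply $V_{i+j}/Z\to V(x)$ for every $j$. Passing to the limit in (2.1), (2.3) and (3.6), we find

$$\begin{gathered}\bar P_{j+1}+\bar P_{j-1}=(a+\bar\mu_j)\bar P_j,\qquad \bar\mu_j\bar z_j=\bar\mu_j\bar z_{j-1}=0,\\ (\bar P_{j+1}-\bar P_j)^2+(2-a)\bar z_j=V(x).\end{gathered} \tag{3.14}$$

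Suppose that some $\bar z_j$ is positive. Along a run of such indices, $\bar\mu_j=0$, so the ratio $\bar P_{j+1}/\bar P_j$ falls by at least $2-a$ per step. This ratio is positive and bounded, so the run is finite. After shifting indices, there is $\nu\ge2$ with

$$\bar z_0=\bar z_\nu=0,\qquad \bar z_j>0\quad(0<j<\nu).$$

By (3.14), $\bar\mu_1=\dots=\bar\mu_\nu=0$. In particular $0<a<2$, and we may write $a=2\cos\phi$.

The inequality $\bar z_1>\bar z_0$ gives $\bar P_2>\bar P_0$. Hence $2\bar P_0<a\bar P_1<2\bar P_1$. Similarly, $\bar P_{\nu+1}<\bar P_\nu$. The pairs $(\bar P_0,\bar P_1)$ and $(\bar P_{\nu+1},\bar P_\nu)$ have the same product $S(x)$ and the same positive difference $\sqrt{V(x)}$, so they coincide.

The solution of the linear recurrence on $0\le j\le\nu+1$ is therefore symmetric. It must be a multiple of $\cos((j-\frac{\nu+1}2)\phi)$. Consequently,

$$\frac{V(x)}{S(x)}=\frac{(\bar P_1-\bar P_0)^2}{\bar P_0\bar P_1}$$

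is a positive number determined by $\nu$ and $a$. But $V/S$ is strictly decreasing wherever it is positive, so each $\nu$ can occur for at most one $x$.

Outside a countable set of $x$, every limit point thus has $\bar z_j=0$ for all $j$. At these $x$,

$$\kappa_iS_i/Z\to S,\qquad v_i^2/Z\to V,\qquad M_i/Z\to2S+V. \tag{3.15}$$

*Step 4: the differential inequality.* By (3.15) and bounded convergence, $S'=S+V/2$ almost everywhere. Summing (3.6), and using $(1-e^{-2\theta})/\sigma\to1$, gives

$$V(x')-V(x)\le-\int_x^{x'}V\qquad(x<x').$$

Thus $\omega=V/(2S)$ is nonincreasing, and almost everywhere

$$S'/S=1+\omega,\qquad \omega'\le-\omega(2+\omega).$$

At the nonexceptional points of Step 3, we have $\bar P_{j+1}=\bar P_{j-1}$, and hence $2\bar P_{j+1}\ge a\bar P_j$ for every $j$. If $a>0$, it follows that

$$1+\omega=\frac12\Big(\frac{\bar P_0}{\bar P_1}+\frac{\bar P_1}{\bar P_0}\Big)\le\frac12\Big(\frac a2+\frac2a\Big)=\coth x_0.$$

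Therefore $\omega/(2+\omega)\le e^{-2x_0}$. This also holds when $a\le0$, since then $x_0=0$.

Where $\omega>0$, the function $\log(\omega/(2+\omega))$ is nonincreasing and has derivative at most $-2$ almost everywhere. Hence $\omega/(2+\omega)\le e^{-2(x+x_0)}$, which is (3.11). □

We can now prove the main result.

**THEOREM 3.6.** *Fix $H$ and $g$ satisfying (A2), with $\ell<0$. Apply Algorithm 1 with a sequence of thresholds $\sigma\to0$, and choose indices $k$ such that $\|r_k\|/\|g\|\to0$. Then*

$$\limsup\frac{s_k^THs_k}{\|s_k\|^2}\le\frac{\ell}{3}.$$

*Proof.* Pass to a subsequence realizing the upper limit, and apply Lemma 3.5. Since $P_k\to\infty$, the first bound in (3.10) gives $\sigma k\to\infty$. The second bound gives, for $i=\lfloor x/\sigma\rfloor$,

$$\sigma Zu_i\le C\sum_{j\ge i}\frac{e^{-c\sigma j}}{j+1}\le C(1+|\log x|)e^{-cx}. \tag{3.16}$$

In particular, $\sigma Zu_0=O(\log(1/\sigma))$. Dominated convergence shows that

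$$\sigma Zu_i\to u(x):=\int_x^\infty\frac{dt}{S(t)}.$$

The convergence is locally uniform because the functions are monotone and $u$ is continuous. By (3.16), $u$ is integrable.

Summation by parts in (2.4) gives

$$\|s_k\|^2=\sum_{i<k}S_i(u_i^2-u_{i+1}^2)=\sum_{i<k}\frac{u_i+u_{i+1}}{\kappa_i}. \tag{3.17}$$

Since $\kappa_i\ge\sigma$, we conclude from (3.16) that

$$\limsup\ \sigma^3Z\|s_k\|^2\le2\int_0^\infty u.$$

Next, (2.1) and (2.2) give

$$\mu_iP_i^2=\kappa_iS_i+\kappa_{i-1}S_{i-1}-a_iP_i^2. \tag{3.18}$$

The nonnegative functions $\mu_iP_i^2/Z$ therefore converge weakly to $2S-aS'$ on compact intervals. Restrict the last sum in (2.4) to such an interval, pass to the limit, and then enlarge the interval. Since $\sigma^3Zu_0\to0$,

$$\liminf\ \big(-\sigma^3Z\,s_k^THs_k\big)\ge\int_0^\infty(2S-aS')u^2.$$

By (3.11) and Lemma 6.1, the right side is at least $\frac23(2-a)\int_0^\infty u$. Dividing the two estimates and using $\ell=a-2$ proves the theorem. □

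Theorem 3.2 allows this result to be transferred to large finite matrices near a saddle point.

**Corollary 3.7.** *Let $H_n$ be symmetric matrices of uniformly bounded norm, and let $q^{(n)}$ be unit vectors. Suppose that their spectral measures converge weakly to a measure satisfying (A2), and that $\lambda_{\min}(H_n)\to\ell<0$. Fix $\lambda,\Delta>0$. Let $s$ be the output of Algorithm 1 for $H=H_n$, $g=\tau q^{(n)}$ and $\sigma=\lambda\tau$, with $\tau,\eta>0$. Then*

$$\liminf_{(\tau,\eta)\to(0,0)}\ \liminf_{n\to\infty}\ \frac{m(\Delta s/\|s\|)}{\min_{\|x\|\le\Delta}m(x)}\ge\frac13.$$

*Proof.* Fix $\tau$ and $\eta$. By Theorem 3.2, the stopping index is bounded independently of $n$. Choose a subsequence that realizes the inner lower limit and on which this index is a constant $k$.

The moments of the spectral measures converge, and the limit measure has infinite support. Each Lanczos coefficient therefore converges. The quantities in Lemma 2.1 depend continuously on these coefficients, because

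$$b_{i+1}P_{i+1}=\max\{a_iP_i-b_iP_{i-1},\ \sigma S_i/P_i\}.$$

Thus the Rayleigh quotient of $s$ converges to that of $s_k$ for the limit operator, and the corresponding relative residual is at most $\eta$. Theorem 3.6 applies along any sequence $(\tau,\eta)\to(0,0)$.

Finally, $g^Ts<0$ by (2.4), so

$$m\Big(\frac{\Delta s}{\|s\|}\Big)\le\frac{\Delta^2}2\,\frac{s^TH_ns}{\|s\|^2},\qquad 0>\min_{\|x\|\le\Delta}m(x)\ge\frac{\Delta^2}2\lambda_{\min}(H_n)-\tau\Delta.$$

These inequalities give the result. □

## 4. Examples.

The following examples are solved analytically. All have $a_i=0$ and $0<b_i\le1$, so their spectra lie in $[-2,2]$. Every step is corrected, and Lemma 2.1 gives

$$\kappa_i=\sigma,\qquad b_{i+1}P_{i+1}=\sigma P_i+b_iP_{i-1},\qquad s_k^THs_k=-2\sigma\sum_{i<k}S_iu_iu_{i+1}.$$

We also have $\|s_k\|\ge u_0\ge1/\sigma$ and $\sqrt{S_i}\,u_i\le\sigma^{-1}\sum_{j=i}^{k-1}S_j^{-1/2}$. Hence

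$$\frac{|s_k^THs_k|}{\|s_k\|^2}\le2\sigma\sum_{i<k}\Big(\sum_{j=i}^{k-1}S_j^{-1/2}\Big)^2. \tag{4.1}$$

**The rate and the step bound are sharp.** Take $b_1^2=1-e^{-2\theta}$ and $b_i=1$ for $i\ge2$. Then $S_i=e^{2i\theta}$ and

$$\|r_k\|=(e^{2\theta}-1)^{-1/2}e^{-(k-1)\theta}\qquad(k\ge1).$$

Moreover, $\|s_k\|\ge u_0\to e^\theta/\sigma^2$ as $k\to\infty$. Since $e^\theta\ge1+\sigma/2$, the bound (3.2) is sharp within a factor of six. Finite sections reproduce any fixed number of these iterations.

**The constant one third is sharp.** Take $b_i=1$, which corresponds to the centered semicircle law. Solving the recurrence gives

$$\sigma S_i=\frac{\sinh((2i+3)\theta)+(-1)^i\sinh\theta}{2\cosh^2\theta}.$$

Thus $S(x)$ is proportional to $\sinh x$, and $\sigma^2S_iu_i$ is uniformly bounded. By (3.16)–(3.18), dominated convergence applies to both the numerator and the denominator in Theorem 3.6. The substitution used in the appendix gives

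$$\lim\frac{s_k^THs_k}{\|s_k\|^2}=-\frac{\int_0^\infty Su^2}{\int_0^\infty u}=-\frac{\pi^2/6}{\pi^2/4}=\frac{\ell}{3}.$$

Normalized Gaussian orthogonal ensemble matrices, with deterministic unit vectors, satisfy the hypotheses of Corollary 3.7 almost surely with this limit measure. This follows from orthogonal invariance and the standard limit theorems in [1]. Since the linear term of the model is at most $\tau\Delta$ in magnitude, their limiting fraction is exactly $1/3$.

**Continuing through negative curvature is essential.** In the same example, truncated CG stops on the boundary in direction $-g$. Its decrease is $\tau\Delta$, a vanishing fraction of the optimum as $\tau\to0$.

The implementation in [19] exits after five corrections. With any fixed cap, $k$ is bounded in this example, and (4.1) bounds the magnitude of the curvature by $2\sigma k^3$. The limiting fraction is again zero.

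**Assumption (A1) is not enough for Theorem 3.6.** Take $b_{2j-1}=1$ and $b_{2j}=j^2/(j+1)^2$. Then (A1) holds with $\ell=-2$, and $b_i-1=O(1/i)$. The recurrence gives $P_{2j}\ge(j+1)^2$, so $S_j^{-1/2}=O(j^{-2})$ uniformly in $\sigma$. By (4.1), the curvature of $s_k$ is $O(\sigma)$, uniformly in $k$.

## 5. Conclusions and Future Work.

The analogy proposed in [19] has a precise meaning for a single spectral band. Under (A1), minimal rank-one corrections converge to a scalar shift. When this shift is positive, it sets the geometric mean of the shifted band edges equal to the threshold. Under (A2), with $\ell<0$, the search direction captures at least one third of the lower edge as the threshold and tolerance tend to zero. The linear rate and the dimension-free step bound hold for every symmetric matrix.

The one-third law takes the dimension to infinity first, and we have not proved an error estimate for it at finite $n$. It also remains to describe the corrections for spectra with several bands, and to treat rounding errors.

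## 6. Appendix.

We prove the inequality that produces the constant one third.

**Lemma 6.1.** *Let $a<2$ and $\tanh(x_0/2)=\max\{a,0\}/2$. Let $S$ be positive and locally Lipschitz on $(0,\infty)$, and suppose that it satisfies (3.11). If $u(x)=\int_x^\infty dt/S(t)$ is integrable, then*

$$\int_0^\infty(2S-aS')u^2\ge\frac23(2-a)\int_0^\infty u.$$

*Proof.* We compare $S$ with $S_*(x)=\sinh(x+x_0)$. Put

$$y=u_*(x)=\int_x^\infty\frac{dt}{S_*(t)}=\log\coth\frac{x+x_0}2.$$

Then $S_*=1/\sinh y$, $\coth(x+x_0)=\cosh y$ and $dx=-dy/\sinh y$. The variable $y$ ranges over $(0,y_0)$, where $y_0=\log(2/a)$ if $a>0$ and $y_0=\infty$ otherwise. Let

$$\chi(y)=\frac y{\sinh y},\qquad \gamma=\frac{\max\{a,0\}}{2-a}=\frac1{e^{y_0}-1}.$$

By (3.11),

$$\frac{2S-aS'}{(2-a)S}\ge1-\gamma(\cosh y-1)>0.$$

Also $S/S_*$ is nonincreasing, so $Su\ge S_*u_*=\chi$. Since $(\log u)'=-1/(Su)$, the ratio $u/u_*$ is nondecreasing in $x$. The function

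$$\Phi=\chi(y)\,[1-\gamma(\cosh y-1)]$$

is nondecreasing in $x$ as well. Chebyshev's integral inequality with weight $u_*$ gives

$$\frac{\int(2S-aS')u^2}{(2-a)\int u}\ge\frac{\int\Phi u}{\int u}\ge\frac{\int\Phi u_*}{\int u_*}=\frac{\int_0^{y_0}\Phi\chi\,dy}{\int_0^{y_0}\chi\,dy}.$$

The last ratio is at least $2/3$ exactly when $J(y_0)\ge\gamma K(y_0)$, where

$$J(y)=\int_0^y\chi\Big(\chi-\frac23\Big)dt,\qquad K(y)=\int_0^y\frac{t^2\,dt}{1+\cosh t}.$$

The classical integrals $\int_0^\infty\chi=\pi^2/4$ and $\int_0^\infty\chi^2=\pi^2/6$ give $J(\infty)=0$. This settles the case $a\le0$.

For $a>0$, we must show that $(e^y-1)J(y)\ge K(y)$ for every $y>0$. The integrand of $K$ is at most $\min\{t^2/2,1\}$. Hence $K(y)\le y^3/6$, and $K(y)\le y-2\sqrt2/3$ for $y\ge2$.

Suppose that $y\ge2$. For $t\ge2$ we have $\chi(t)\ge2te^{-t}$ and $\chi(t)^2\le1.04\cdot4t^2e^{-2t}$. Using $J(y)=\int_y^\infty(\frac23\chi-\chi^2)$, we obtain

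$$e^yJ(y)\ge\frac43(y+1)-1.04\,(2y^2+2y+1)e^{-y}\ge\frac43y-\frac12.$$

The last step holds because the subtracted term decreases for $y\ge2$ and $1.04\cdot13e^{-2}<11/6$. Since $1-e^{-y}>3/4$, it follows that

$$(e^y-1)J(y)\ge y-\tfrac38\ge K(y).$$

Finally, suppose that $0<y\le2$. On $[0,2]$, the function $\chi$ decreases and exceeds $1/2$, so $J$ is concave. Therefore

$$J(y)\ge\tfrac12yJ(2)\ge\tfrac{13}{12}e^{-2}y\ge y/7.$$

Also $e^y-1\ge y^2(1/y+1/2+y/6)\ge1.3\,y^2$. Hence $(e^y-1)J(y)\ge y^3/6\ge K(y)$. □
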